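# Short Proofs for Policy-Aware Design of Large-Scale Factorial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factorial experiment with limited traffic can be run in two stages: prune factor levels using a tensor-completion estimate, then apply Sequential Halving to what remains. Wen, Chen, Sun and Zhang (2026) give a gap-independent and a gap-dependent guarantee for this design. Their proofs use eight lemmas and two corollaries, and import the analysis of Sequential Halving from Zhao et al. (2023). We prove both guarantees directly from the assumptions. The first follows from a telescoping sum of expectations and comes out slightly stronger. The second rests on one exchange inequality, which also gives a one-page proof of the main theorem of Zhao et al. The printed gap-dependent theorem omits a polylogarithmic factor from its budget condition. We restore that factor and show that the statement is false without it.

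**Keywords:** factorial experiments; Sequential Halving; simple regret; potential function; exchange argument

## 1. Introduction

An experiment with $m$ factors and $d$ levels per factor has $d^m$ treatment combinations, usually too many to test one by one. Wen et al. (2026) model the mean outcomes as a low-rank tensor. Their design repeatedly estimates this tensor and discards half the levels of each factor. It then passes the remaining combinations to Sequential Halving (Karnin et al. 2013).

The accuracy of the tensor estimate is a hypothesis of their two theorems, so the probabilistic difficulty lies in the second stage. There they invoke Theorems 7 and 1 of Zhao et al. (2023). The latter is the deeper result: it shows that the error exponent of Sequential Halving gains a factor equal to the number of nearly optimal arms. A complete proof along this route therefore spans the appendices of two papers. We ask:

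> *Can both guarantees, including the analysis of Sequential Halving, be derived briefly from first principles?*

This note answers the question in three parts.

First, we prove the gap-independent theorem by bounding the expected loss of each round and adding. The proof needs no good event, union bound or tolerance schedule.

Second, we prove the gap-dependent theorem with a potential function. A single deterministic inequality bounds its increase in every halving round, and the ordinary sub-Gaussian tail bound finishes the argument.

Third, we correct the budget condition of the gap-dependent theorem. Zhao et al. state their condition up to logarithmic factors, whereas Wen et al. quote it with a universal constant. A rank-one example shows that no constant suffices.

### 1.1 Relationship to Closely Related Literature

The design and the two guarantees are due to Wen et al. So are the two first-stage ideas that we reprove: an empirical maximizer survives pruning, and a margin at the top quarter protects good levels. The comparison between counts of good levels and good combinations is also theirs. We shorten these steps by tracking combinations, which avoids restricted row maxima and their order statistics.

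For the second stage, the closest work is Zhao et al. (2023). Their worst-case proof follows the best surviving mean under a geometric schedule of tolerances, as in Median Elimination (Even-Dar et al. 2006). Our averaging step is a first-moment version of the Markov inequality used for Median Elimination. Hwang and Park (2026) already state a worst-case tail bound without the logarithmic prefactor of Zhao et al., so we claim no new rate there.

Proposition 1 below is an explicit form of Theorem 1 of Zhao et al., and our contribution is its proof. Li et al. (2026) obtain a related bound for Successive Rejects, but without the gain from multiple good arms. Two of our ingredients are known. Measuring a set of arms by an average over its best members goes back at least to the aggregate regret of Zhou et al. (2014). A union bound over discarded and retained sets belongs to the existing analysis of halving, as Wen et al. explain. We have not seen the truncated potential or its exchange inequality elsewhere.

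## 2. Our Solution: Truncate and Then Exchange

### 2.1 Model and Decision Objective

An *arm* is a combination $x=(x_1,\dots,x_m)\in[d]^m$. Its mean is the tensor entry $\mu_x=\mathcal T^\star_x$. Write $\mu_\star=\max_x\mu_x$, and call $\delta_x=\mu_\star-\mu_x$ the *gap* of $x$. After $N$ noisy observations the experimenter recommends an arm $J$. We bound the simple regret $\mathrm{SReg}_N=\mathbb E\,\delta_J$ and the error probability $\mathbb P(\delta_J>\varepsilon)$.

### 2.2 The Potential

Suppose that $g$ arms have gap at most $\varepsilon/2$. We rescale the gaps, truncate them at one, and average over the $g$ best survivors. This average starts at no more than $1/2$ and equals $1$ at the end if the recommendation is wrong.

When a round discards some of the best survivors, we replace them, for the purpose of analysis, by the *worst* arms it retains. Truncation limits the cost of this choice. In return, we compare only with arms of high rank, whose gaps the complexity parameter controls.

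## 3. Algorithm

As in Wen et al., $d$ is a power of two, $r$ is the Tucker rank in each mode, and the switch round satisfies $1\le L_{\rm I}\le\lfloor\log_2(d/r)\rfloor$. Put $d_\ell=d/2^{\ell-1}$.

**Stage I.** Start from $\mathcal A^{(1)}=[d]^m$. In round $\ell=1,\dots,L_{\rm I}$, the active set $\mathcal A^{(\ell)}$ is a product of $m$ sets of $d_\ell$ levels.

1. Sample $N_\ell$ active arms uniformly and form an estimate $\widehat{\mathcal T}^{(\ell)}$.
2. Give each active level $i$ of mode $k$ the score $\max\{\widehat{\mathcal T}^{(\ell)}_x:x\in\mathcal A^{(\ell)},\ x_k=i\}$.
3. Keep the $d_\ell/2$ highest-scoring levels in each mode. Their product is $\mathcal A^{(\ell+1)}$.

Every coordinate of a maximizer of $\widehat{\mathcal T}^{(\ell)}$ has the top score in its mode. We adopt the tie rule from the proof of Wen et al., under which one such maximizer is kept. Only Theorem 1 uses this rule.

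**Stage II.** Let $S_1=\mathcal A^{(L_{\rm I}+1)}$, $K=|S_1|$, $L=\lceil\log_2K\rceil$ and $N_{\rm II}=N-\sum_\ell N_\ell$. In round $j=1,\dots,L$, write $n_j=|S_j|$.

1. Sample each $x\in S_j$ exactly $\lfloor N_{\rm II}/(n_jL)\rfloor$ times, and let $\hat\mu_x$ be the mean of these samples.
2. Let $S_{j+1}$ consist of the $\lceil n_j/2\rceil$ arms with the largest $\hat\mu_x$.

The output $J$ is the only arm in $S_{L+1}$. The empirical means are defined only if $N_{\rm II}\ge KL$, which is understood throughout.

## 4. Theoretical Results

### 4.1 Assumptions

We use two of the hypotheses of Wen et al. Put $p_\ell=N_\ell/d_\ell^m$, $p_{\min}=\min_\ell p_\ell$, $\mathrm{df}_\ell=m(d_\ell r-r^2)+r^m$ and $\mathrm{df}=\mathrm{df}_1$. The constant $\lambda_{\min}>0$ is their lower bound on the $r$-th singular values of the unfoldings of the active subtensors.

**Assumption 1 (Noise).** Given the past, the observation errors within a round are independent, centered and sub-Gaussian with variance proxy $\sigma^2$.

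**Assumption 2 (Roundwise completion error).** There are constants $c>0$ and $C_m\ge1$ such that, for each $\ell\le L_{\rm I}$ and all $t>0$, the error $Z_\ell=\max_{x\in\mathcal A^{(\ell)}}|\widehat{\mathcal T}^{(\ell)}_x-\mu_x|$ satisfies
$$
\mathbb P(Z_\ell\ge t)\le C_me^{-t^2/s_\ell^2},
\qquad
s_\ell^2=\frac{\sigma^2\|\mathcal T^\star\|_\infty^2\,\mathrm{df}_\ell\log d_\ell}{c\,p_\ell\,\lambda_{\min}^2}.
$$

Both source theorems assume this inequality, in its stronger form conditional on the past. Low rank and incoherence play no further role.

### 4.2 Simple regret guarantees

#### 4.2.1 Gap-Independent Performance

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
\mathrm{SReg}_N\le 2\sqrt{1+\log C_m}\,\sum_{\ell=1}^{L_{\rm I}}s_\ell+20\,\sigma\sqrt{\frac{KL}{N_{\rm II}}}.
$$
*In particular,*
$$
\mathrm{SReg}_N=O\!\left(\sigma\left[\sqrt{\frac{\mathrm{df}\,L_{\rm I}^2\log d}{p_{\min}}}\;\frac{\|\mathcal T^\star\|_\infty}{\lambda_{\min}}+\sqrt{\frac{KL}{N_{\rm II}}}\right]\right).
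$$

See Section EC.1 for the proof. This implies Theorem 1 of Wen et al., whose two terms carry the additional factors $\sqrt{\log L_{\rm I}}$ and $\sqrt{\log L}$ (each to be read as at least one).

#### 4.2.2 Gap-Dependent Performance

Let $\mu_{k,i}=\max\{\mu_x:x_k=i\}$. Let $\Delta_{k,t}$ be the $t$-th smallest of the numbers $\mu_\star-\mu_{k,i}$, $i\in[d]$, and put
$$
\Delta_t=\min_k\Delta_{k,t},\qquad g_{\max}(\eta)=\max_k\big|\{i:\mu_\star-\mu_{k,i}\le\eta\}\big|.
$$
Fix $\varepsilon>0$ and write $g=g_{\max}(\varepsilon/2)$. The complexity parameters of Wen et al. are
$$
H_{2,\rm I}=\max_{2\le t\le d}\frac{t}{\Delta_t^2},\qquad
M_{\rm row}=\max_{\lceil(g+1)^{1/m}\rceil\le t\le d}\frac{t^m}{\Delta_t^2},\qquad
H_{\rm row}=\frac{M_{\rm row}}{g}.
$$
Also put $R=mr+r^m/d_{L_{\rm I}}$. Since $\Delta_{k,t}$ is nondecreasing in $t$, their switching condition $L_{\rm I}\le\ell'(\varepsilon)$ says that
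$$
d_\ell\ge8\quad\text{and}\quad\Delta_{d_\ell/4}>\varepsilon\qquad\text{for all }\ell\le L_{\rm I}.\tag{1}
$$

**Theorem 2.** *Under Assumptions 1 and 2 and condition (1),*
$$
\mathbb P(\delta_J>\varepsilon)\le
C_mL_{\rm I}\exp\!\left(-\frac{c\,p_{\min}\lambda_{\min}^2}{64\,\sigma^2\|\mathcal T^\star\|_\infty^2H_{2,\rm I}\,R\log d}\right)
+\exp\!\left(2gL-\frac{N_{\rm II}}{128\,\sigma^2L^3H_{\rm row}}\right).
$$
*If $N_{\rm II}\ge512\,\sigma^2L^4M_{\rm row}$, the second term is at most $\exp\!\big(-N_{\rm II}/(256\,\sigma^2L^3H_{\rm row})\big)$.*

See Section EC.2 for the proof.

**Remark 1 (Comparison with the printed statement).** Theorem 2 of Wen et al. asserts the bound
$$
C_mL_{\rm I}\exp\!\left(-\widetilde\Theta\Big(\frac{p_{\min}\lambda_{\min}^2}{\sigma^2\|\mathcal T^\star\|_\infty H_{2,\rm I}}\Big)\right)+\exp\!\left(-\widetilde\Theta\Big(\frac{N_{\rm II}}{H_{\rm row}}\Big)\right),\tag{2}
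$$
where $\widetilde\Theta$ suppresses constants and logarithms of $d$. It assumes a lower bound on $p_{\min}$, which we do not need, and $N_{\rm II}\ge C_0M_{\rm row}$ for a universal constant $C_0$. Two points require care.

- **Units.** Multiplying all outcomes and $\varepsilon$ by $a$ leaves the error probability unchanged, but multiplies the exponents in (2) by $a$ and $a^2$. So (2) presupposes a normalization. In units where $\sigma\le1$ and $\|\mathcal T^\star\|_\infty\le1$, and with $m$ and $r$ treated as constants, our exponents give those of (2), because $L\le m\log_2d$. In general units, our first term is the one derived in their proof, including the square and the factor $R$.
- **Budget.** Our condition contains $L^4$. The theorem of Zhao et al. on which (2) rests also has logarithmic factors in its budget condition. Section 5 shows that (2) is false without such a factor.

## 5. Evaluation of the Budget Condition on a Rank-One Instance

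Fix $m\ge2$ and any $C_0>0$, and let $d$ be a large power of two. Put
$$
\gamma=\sqrt{2^mC_0}\;d^{-m},\qquad u_i=1-\gamma(i-1)^{m/2},\qquad \mathcal T^\star_x=\prod_{k=1}^mu_{x_k}.
$$
This tensor has rank one and entries in $[1/2,1]$, so it and its subtensors are incoherent. Give the best arm $(1,\dots,1)$ standard Gaussian noise and all other arms no noise. The source model permits this, with $\sigma=1$.

Take $\varepsilon=\gamma/2$, $L_{\rm I}=1$ and $N_{\rm II}=d^{2m}$. Then $\Delta_t=\gamma(t-1)^{m/2}$, condition (1) holds, and only the best arm has gap at most $\varepsilon$. Moreover $g=1$ and $H_{\rm row}=M_{\rm row}=2^m/\gamma^2$, so $N_{\rm II}=C_0M_{\rm row}$.

Use any estimator satisfying Assumption 2, for instance the exact one, and let $p_1\to\infty$. The first term of (2) vanishes, and $S_1=[d/2]^m$ with probability tending to one. Thus (2) would give Stage II on $[d/2]^m$ a success probability of at least $1/\mathrm{polylog}(d)$.

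Suppose the best arm is in $S_j$. Its rivals are noiseless, so they are the $n_j-1$ next-best arms of $S_1$. The cube $[\lceil n_j^{1/m}\rceil]^m\subseteq S_1$ contains at least $n_j$ arms, each with gap at most $\sum_k(1-u_{x_k})\le m\gamma\sqrt{n_j}$. Hence every rival has gap at most $m\gamma\sqrt{n_j}$.

Once $L\ge m^22^mC_0$, the best arm's empirical mean has standard deviation at least
$$
\sqrt{n_jL/N_{\rm II}}=\gamma\sqrt{n_jL/(2^mC_0)}\ge m\gamma\sqrt{n_j}.
$$
It therefore comes last, and is eliminated, with conditional probability at least $\mathbb P(\mathcal N(0,1)<-1)>0.15$. The success probability is at most $0.85^L\le(d/2)^{-m/5}$, which contradicts (2) for large $d$.

The multiplier of $M_{\rm row}$ must therefore grow at least linearly in $L$. We do not claim that the power $L^4$ is optimal.

---

# Electronic Companion: Proofs

Recall that variance proxies add over independent summands. A variable $X$ with proxy $v$ satisfies $\mathbb EX^2\le v$ and $\mathbb P(X\ge t)\le e^{-t^2/(2v)}$ for $t>0$.

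In round $j$ of Stage II, write $e_x=\hat\mu_x-\mu_x$. Given the past, these errors are independent. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, each has variance proxy
$$
\tau_j^2=2\sigma^2n_jL/N_{\rm II}.
$$
If the round discards $a$ and retains $b$, then $\hat\mu_a\le\hat\mu_b$, that is,
$$
\delta_b-\delta_a\le e_b-e_a.\tag{3}
$$

## EC.1 Proof of Theorem 1

Define the *loss* of a round as the decrease in the largest true mean among active arms. The losses of all rounds sum to $\delta_J$.

**Stage I.** Let $a$ be a best arm in $\mathcal A^{(\ell)}$, and let $b$ be the surviving empirical maximizer. Then
$$
\mu_b\ge\widehat{\mathcal T}^{(\ell)}_b-Z_\ell\ge\widehat{\mathcal T}^{(\ell)}_a-Z_\ell\ge\mu_a-2Z_\ell,
$$
so the loss is at most $2Z_\ell$. By Assumption 2,
$$
(\mathbb EZ_\ell)^2\le\mathbb EZ_\ell^2\le\int_0^\infty\min\{1,C_me^{-u/s_\ell^2}\}\,du=(1+\log C_m)\,s_\ell^2.
$$

**Stage II.** Condition on the past and fix a best arm $a\in S_j$. For every $b\in S_{j+1}$, the loss is at most $|e_b-e_a|$: it is zero if $a$ survives, and otherwise (3) applies. Average over the at least $n_j/2$ survivors and extend the sum to all of $S_j$. This gives
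$$
\text{loss}\le\frac{2}{n_j}\sum_{b\in S_j}|e_b-e_a|.
$$
Each summand has mean at most $\sqrt2\,\tau_j$, so the expected loss is at most $4\sigma\sqrt{n_jL/N_{\rm II}}$. Finally, $n_j\le2^{L+1-j}\le4K\,2^{-j}$ gives $\sum_j\sqrt{n_j}\le5\sqrt K$. Adding the expected losses proves the theorem. ∎

## EC.2 Proof of Theorem 2

The second stage is handled by the following proposition, proved in Section EC.2.1.

**Proposition 1.** *Run Stage II on any fixed set $S_1$ of $K\ge2$ arms, and let $\rho(x)=|\{y\in S_1:\delta_y\le\delta_x\}|$. Let $g\ge1$ be an integer and let $M>0$. Suppose that*

*(a) at least $g$ arms of $S_1$ have gap at most $\varepsilon/2$;*

*(b) $\rho(x)\le M\delta_x^2$ for every $x\in S_1$ with $\delta_x>\varepsilon$.*

*Then*
$$
\mathbb P(\delta_J>\varepsilon)\le\exp\!\left(2gL-\frac{gN_{\rm II}}{128\,\sigma^2L^3M}\right).
$$

Taking the largest admissible $g$ and the smallest admissible $M$ recovers Theorem 1 of Zhao et al. (2023).

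We may assume that $H_{2,\rm I}$ and $M_{\rm row}$ are finite, since Theorem 2 is trivial otherwise. Let $G(\eta)=\{x\in[d]^m:\delta_x\le\eta\}$. Its projection onto coordinate $k$ is $\{i:\mu_\star-\mu_{k,i}\le\eta\}$. Hence
$$
g_{\max}(\eta)\le|G(\eta)|\le g_{\max}(\eta)^m.\tag{4}
$$

**Stage I.** Let $E$ be the event that $Z_\ell<\Delta_{d_\ell/4}/4$ for all $\ell\le L_{\rm I}$. We have $\Delta_{d_\ell/4}^2\ge d_\ell/(4H_{2,\rm I})$ and $\mathrm{df}_\ell\le Rd_\ell$. By Assumption 2 and a union bound, $\mathbb P(E^c)$ is at most the first term in the theorem.

On $E$, let $x\in G(\varepsilon/2)$ be active in round $\ell$. If level $i$ of mode $k$ scores at least as high as $x_k$, then (1) gives
$$
\mu_{k,i}\ge\mu_x-2Z_\ell>\mu_\star-\Delta_{d_\ell/4}.
$$
Fewer than $d_\ell/4$ levels of mode $k$ satisfy this inequality, so $x_k$ is kept. This holds in every mode and round, and therefore $G(\varepsilon/2)\subseteq S_1$.

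**Stage II.** Condition on a Stage I history in $E$. Then (a) holds by (4). For (b), take $x\in S_1$ with $\delta_x>\varepsilon$ and set $t=g_{\max}(\delta_x)$, so that $\Delta_t\le\delta_x$. The count $\rho(x)$ includes $x$ and all of $G(\varepsilon/2)$, so (4) gives
$$
g+1\le\rho(x)\le t^m.
$$
Thus $t$ lies in the range defining $M_{\rm row}$, and
$$
\rho(x)\le t^m\le M_{\rm row}\Delta_t^2\le M_{\rm row}\delta_x^2.
$$
Proposition 1 with $M=M_{\rm row}$ now gives the second term. Under the stated budget condition, $2gL$ is at most half of the quantity subtracted from it, which proves the last assertion. ∎

### EC.2.1 Proof of Proposition 1

Order the arms by increasing gap, with ties resolved once and for all. "Best" and "worst" refer to this order.

**Step 1: Truncate.** We may assume that some gap in $S_1$ exceeds $\varepsilon$. Let $\theta$ be the smallest such gap, and put
$$
w_x=\max\{\delta_x,\theta\},\qquad h_x=\delta_x/w_x=\min\{\delta_x/\theta,1\}.
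$$
Each $w_x$ exceeds $\varepsilon$ and is the gap of some arm in $S_1$. Applying (b) to that arm and using (a), we obtain
$$
Mw_x^2\ge\max\{\rho(x),g\}\qquad\text{for all }x\in S_1.\tag{5}
$$
Let $W_j$ be the average of $h$ over the $\min\{g,n_j\}$ best arms of $S_j$. By (a), $W_1\le1/2$. If $\delta_J>\varepsilon$, then $W_{L+1}=1$, so some round has $W_{j+1}-W_j\ge1/(2L)$.

**Step 2: Exchange.** Fix $j$, and write $n=n_{j+1}$ and $q=\min\{g,n\}$. Define three sets:

- $Q$, the $q$ best arms of $S_j$;
- $D=Q\setminus S_{j+1}$, those among them that are discarded;
- $B$, the $|D|$ worst arms of $S_{j+1}$.

The set $Q\setminus D$ consists of the $q-|D|$ best arms of $S_{j+1}$. Since $q\le n$, it follows that $B$ is disjoint from $Q$. The average of $h$ over $Q$ is at most $W_j$, and its average over the $q$ survivors $(Q\setminus D)\cup B$ is at least $W_{j+1}$. Therefore
$$
q\,(W_{j+1}-W_j)\le\sum_{b\in B}h_b-\sum_{a\in D}h_a.
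$$

Match $D$ with $B$ arbitrarily, and consider a matched pair $(a,b)$. Since $\rho(b)>n-|D|\ge n-g$, inequality (5) gives
$$
Mw_b^2\ge\max\{n-g,\,g\}\ge\tfrac12\max\{n,g\}=\frac{ng}{2q}.
$$
Also $a\in Q$ and $b\notin Q$, so $\delta_a\le\delta_b$ and $w_a\le w_b$. Together with (3), this yields
$$
h_b-h_a\le\frac{\delta_b-\delta_a}{w_b}\le\sqrt{\frac{2qM}{ng}}\;(e_b-e_a).
$$
Summing over the pairs gives the exchange inequality
$$
W_{j+1}-W_j\le\sqrt{\frac{2M}{qng}}\left(\sum_{b\in B}e_b-\sum_{a\in D}e_a\right).\tag{6}
$$

**Step 3: Apply the tail bound.** Condition on the past. For *fixed* disjoint sets $B,D\subseteq S_j$, each of size at most $q$, the right side of (6) has variance proxy at most
$$
\frac{2M}{qng}\cdot2q\,\tau_j^2\le\frac{16\,\sigma^2LM}{gN_{\rm II}},
$$
where we used $n_j\le2n$. It therefore reaches $1/(2L)$ with probability at most $\exp\!\big(-gN_{\rm II}/(128\,\sigma^2L^3M)\big)$.

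A positive increment in (6) requires $B$ and $D$ to be nonempty. Each is then the set of entries of some $g$-tuple of arms, so there are at most $K^{2g}$ pairs $(B,D)$. A union bound over these pairs and the $L$ rounds gives
$$
\mathbb P(\delta_J>\varepsilon)\le LK^{2g}\exp\!\left(-\frac{gN_{\rm II}}{128\,\sigma^2L^3M}\right).
$$
Since $LK^{2g}\le L\,4^{gL}\le e^{2gL}$, the proposition follows. ∎
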